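# Gaussian Noise Is Nearly Optimal for Model-based Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In model-based pricing, a broker sells noisy copies of a trained model, and buyers can combine cheap copies into a better one. Existing work fixes the noise to be Gaussian and then optimizes the prices. In this paper, we study how much revenue this choice of noise gives up. We compare Gaussian markets with markets that use arbitrary independent, zero-mean, additive noise, for buyers with their own test sets, convex losses and valuations. For losses of scalar predictions that grow with order at most $r$, we show that the worst-case revenue ratio is $\Theta(\log 2r)$. For the square, absolute and Huber losses, Gaussian noise is therefore optimal up to an absolute constant, in any dimension and for any number of buyers. The proof rests on an arbitrage attack that works against every noise. For losses with $m$-dimensional outputs, including all norms, we determine the ratio to be $\Theta(\log 2r+\log\log 3m)$ when a purchase can be split into several draws.

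## 1 Introduction

A data seller can reach buyers with different budgets by offering a machine learning (ML) model at several levels of accuracy. In the *model-based pricing* (MBP) framework of Chen, Koutris and Kumar [1], the broker trains the optimal model once and perturbs it with fresh noise for each sale. Prices must then prevent *arbitrage*, in which a buyer combines cheap versions to match an expensive one.

The framework allows many mechanisms, and [1] lists uniform and Laplace noise among its examples. Its pricing theory, however, is developed for isotropic Gaussian noise. There, a price is arbitrage-free exactly when it is monotone and subadditive in the inverse variance, and a dynamic program obtains half of the best revenue *for that noise*. This leaves a basic design question open: *could a different noise earn much more?*

***Challenges.*** The noise controls both how useful one copy is and how much several copies reveal, and these can be very different. Replacing a noise by the Gaussian with the same covariance does not work, since a noise can have small absolute error and infinite variance. The averaging attack does not suffice either: averaging $k$ copies of $\alpha$-stable noise shrinks it only by $k^{1/\alpha-1}$, which is negligible for $\alpha$ near 1. Finally, the broker can use the shape of the noise to separate buyers with different losses.

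***Our Solution.*** We assign to each noise a Gaussian *proxy*. The proxy is at least as useful as one copy of the noise, while a bounded number of copies, suitably combined, is at least as useful as the proxy. Its covariance is proportional to the one that remains after five copies have been combined optimally. Selling the proxies at rescaled prices preserves a large share of the revenue.

***Summary of Contributions.*** Let $r$ be the growth order of the buyers' losses and $m$ the number of outputs per test example (Definition 1).

- For every market, we construct an arbitrage-free Gaussian market that loses a factor $O(\log 2rm)$ in revenue (Theorem 8). The bound is independent of the model dimension, the test sets and the number of buyers.
- When buyers share one homogeneous error function, isotropic noise suffices. The algorithm of [1] is then approximately optimal against all additive noises (Corollary 8.1).
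- When purchases can be split into several draws, we improve the factor to $O(\log 2r+\log\log 3m)$ (Theorem 9).
- We prove a lower bound of $\Omega(\log 2r+\log\log 3m)$, with or without splitting (Theorem 7). Thus Theorem 9 is tight, and Theorem 8 is tight for scalar predictions.

***Outline.*** Section 2 reviews related work and Section 3 defines the market. Section 4 develops the attacks, and Section 5 derives the revenue bounds. Section 6 states what remains open. The longer proofs are in the appendix.

## 2 Related Work

***Arbitrage-free Pricing.*** Li et al. [2] priced noisy linear queries by their variance. Revenue maximization was studied for models in [1, 3] and for queries in [4], in each case over a given family of products. Wu et al. [5] let the seller design the products for Bayesian buyers who can combine purchases. They prove hardness results and give an additive approximation scheme for constantly many types and actions. Li et al. [6] show that Gaussian experiments suffice for a Gaussian state and square loss when each buyer purchases once. To our knowledge, no earlier work bounds the revenue of Gaussian noise against all additive noises under repeated purchases. Wei et al. [7] study the optimality of Gaussian noise for a different objective, differential privacy at a fixed mean squared error.

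***Buy-many Mechanisms.*** With $n$ items, item pricing approximates the best buy-many revenue within $O(\log n)$ [8, 9]. The price-scaling argument in Proposition 1 is taken from these papers. Our products are probability distributions, and the work lies in approximating them with no dependence on the dimension.

***Location Estimation.*** Our first attack is Pitman's estimator [10, 11]. The second is a classical one-step estimator applied after Gaussian smoothing, as in Gupta, Lee and Price [12]. We also need a Cramér–Rao bound for gauges (Lemma 5). Bounds for $L_q$ losses appear in [13], and the Fisher information of densities on convex bodies is studied in [14]. Our proof adapts the Gaussian comparison of Bizeul and Klartag [15], which uses Eldan's stochastic localization [16] for log-concave vectors. We replace log-concavity by independent copies and a matrix Chernoff bound [17].

## 3 Pricing Framework

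Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$ and $G_S\sim\mathcal N(0,S)$, where $S$ may be singular.

### 3.1 Market Setup and Agents

***Broker.*** The broker holds the optimal model $h^*\in\mathbb R^d$. A *noise* is an integrable zero-mean random vector in $\mathbb R^d$ whose law is public and does not depend on $h^*$. A *market* is a set of *versions* $(W,p)$, each consisting of a noise and a price $p\ge0$. A purchase returns $h^*$ plus an independent copy of $W$. The market is *Gaussian* if all its noises are Gaussian.

***Buyer.*** A *plan* buys finitely many versions, possibly with repetition, and combines them by a measurable rule $g$ that may use private randomness. The rule must be unbiased and satisfy
$$g(h_1+t,\dots,h_k+t)=g(h_1,\dots,h_k)+t .$$
The output is then $h^*$ plus a noise. So a plan also has a noise and a price, and plans can be composed.

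There are finitely many buyers. Buyer $i$ has a weight $b_i\ge0$, an error function $\epsilon_i$, and a nonincreasing value curve $v_i:[0,\infty]\to[0,\infty)$. She chooses a plan $(W,p)$ that maximizes $v_i(\mathbb E\epsilon_i(W))-p$, or abstains and gets utility 0. We consider markets in which these maxima are attained, with ties broken arbitrarily. The *revenue* is the weighted sum of the payments.

***Error Functions.*** For an unbiased model $h^*+z$, the linear part of a convex test loss has expectation zero. We therefore subtract the constant and linear parts, and regard the error as a nonnegative function of $z$.

**Definition 1.** *Let $r,m\ge1$ be integers. An error function has* type $(r,m)$ *if it is a finite sum $\epsilon(z)=\sum_k\varphi_k(L_kz)$, where each $L_k:\mathbb R^d\to\mathbb R^m$ is linear and each $\varphi_k:\mathbb R^m\to[0,\infty)$ is convex, with $\varphi_k(0)=0$ and $\varphi_k(2y)\le2^r\varphi_k(y)$ for all $y$.*

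**Example 1.** *On any test set, the square loss has type $(2,1)$, with or without a ridge term. So do the absolute and Huber deviations from the predictions of $h^*$. Every norm on $\mathbb R^d$ has type $(1,d)$.*

*The logistic loss has type $(4+\lceil3M\rceil,1)$ if the margins of $h^*$ are at most $M$ in absolute value. Indeed, $\varphi_k''(t)$ lies between $e^{-M}e^{-|t|}/4$ and $e^{M}e^{-|t|}$, which gives $\varphi_k(2t)\le16e^{2M}\varphi_k(t)$.*

### 3.2 Arbitrage and Splitting

**Definition 2.** *A market is* arbitrage-free *if, for every plan, some single version costs no more and has no larger expected error under any convex error function.*

The price-error curve of such a market has no arbitrage in the sense of [1]. Any market can be made arbitrage-free, with the same revenue, by listing each of its plans as a version.

**Definition 3.** *A market is* splittable *if a buyer who pays for $(W,p)$ may instead receive $n$ independent copies of $h^*+\sqrt n\,W$, for any $n$. Plans may then use this option.*

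This models a broker who sells a budget of inverse variance that can be spent over any number of draws. Plans inherit the property: split every draw into $n$, and apply $\sqrt n\,g(\cdot/\sqrt n)$ to each of the $n$ groups. In a Gaussian market splitting changes nothing, because the $n$ draws can be simulated from their mean.

The best way to combine Gaussian versions is classical.

**Lemma 1.** *Let $G_1,\dots,G_k$ be independent Gaussian noises. There are matrices with $\sum_lA_l=I$ such that, for every convex error function, the noise $G=\sum_lA_lG_l$ has the least expected error among all rules that are unbiased for every $h^*$.*

*Proof.* Let $\Delta=(G_l-G_1)_l$ and $G=G_1-\mathbb E[G_1\mid\Delta]$. Then $G$ has the stated form and is independent of $\Delta$. The purchases are equivalent to the pair $(h^*+G,\Delta)$. Averaging an unbiased rule over $\Delta$ and its private randomness gives an unbiased function of $h^*+G$. By completeness of the Gaussian location family, this function equals $h^*+G$ almost surely. Now apply Jensen's inequality. □

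## 4 Arbitrage for General Noise

### 4.1 Comparing Errors

A *gauge* is a convex function $N:\mathbb R^m\to[0,\infty)$ with $N(\lambda y)=\lambda N(y)$ for all $\lambda\ge0$.

**Lemma 2.** *Let $Y,W$ be noises with $\|N(LY)\|_r\le\frac18\mathbb EN(LW)$ for every linear $L:\mathbb R^d\to\mathbb R^m$ and every gauge $N$. Then $\mathbb E\epsilon(Y)\le\mathbb E\epsilon(W)$ for every $\epsilon$ of type $(r,m)$.*

*Proof.* It suffices to treat one term $\varphi(Lz)$ with $\mathbb E\varphi(LW)<\infty$. Take $a>\mathbb E\varphi(LW)$, and let $N$ be the gauge of the set $\{\varphi\le a\}$. Convexity gives $N\le1+\varphi/a$. Hence $\mathbb EN(LW)\le2$ and $\|N(LY)\|_r\le1/4$.

Where $N\le1$, convexity gives $\varphi\le aN$. Where $N>1$, the growth condition gives $\varphi\le a(2N)^r$. Therefore $\mathbb E\varphi(LY)\le a(1/4+2^{-r})\le a$. Let $a$ decrease to $\mathbb E\varphi(LW)$. □

**Lemma 3.** *Let $q\ge\max(r,m)$. The conclusion of Lemma 2 holds whenever*
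$$\|\langle x,Y\rangle\|_q\le\tfrac1{160}\,\mathbb E|\langle x,W\rangle|\qquad\text{for all }x\in\mathbb R^d .$$

*Proof.* Write $N(y)=\max_{u\in P}\langle u,y\rangle$, with $P$ compact and convex. Since $W$ has mean zero, every $u\in P$ satisfies
$$\mathbb E|\langle u,LW\rangle|=2\,\mathbb E\langle u,LW\rangle_+\le2\,\mathbb EN(LW).$$
This bound extends to $P'=\operatorname{conv}(P\cup-P)$. In its own norm, $P'$ has a $\frac12$-net $\mathcal U$ with at most $5^m$ points, and $N(y)\le2\max_{u\in\mathcal U}|\langle u,y\rangle|$. Thus
$$\|N(LY)\|_q\le2\cdot5^{m/q}\cdot\tfrac2{160}\,\mathbb EN(LW)\le\tfrac18\,\mathbb EN(LW).\qquad\square$$

### 4.2 An Attack on Every Noise

Let $W_1,\dots,W_k$ be independent copies of $W$. A buyer with $k$ purchases observes the differences $\Delta=(W_l-W_1)_l$ exactly. Subtracting $\mathbb E[W_1\mid\Delta]$ from her first purchase gives Pitman's estimator. This is a plan, with noise
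$$\Pi_kW=W_1-\mathbb E[W_1\mid\Delta].$$
The next lemma shows that this one plan turns a first moment into a higher moment in all directions at once.

**Lemma 4.** *For every noise $W$, every integer $q\ge1$ and every $x\in\mathbb R^d$,*
$$\|\langle x,\Pi_{2q+1}W\rangle\|_q\le16\,\mathbb E|\langle x,W\rangle| .$$

*Proof.* Let $a=\mathbb E|\langle x,W\rangle|$, and let $M$ be the median of the $2q+1$ numbers $\langle x,W_l\rangle$. If $|M|>t$, then at least $q+1$ of them exceed $t$ in absolute value. By Markov's inequality,
$$\Pr[|M|>t]\le\binom{2q+1}{q+1}(a/t)^{q+1}\le(4a/t)^{q+1}.$$
Integration gives $\mathbb E|M|^q\le(q+1)(4a)^q\le(8a)^q$.

The difference $M-\langle x,W_1\rangle$ is a function of $\Delta$. Hence $\langle x,\Pi_{2q+1}W\rangle=M-\mathbb E[M\mid\Delta]$, which has $L^q$ norm at most $16a$. □

With $q=2$, Lemma 4 gives a Euclidean seminorm bounded by $16\,\mathbb E|\langle x,W\rangle|$. A second application shows that this seminorm also bounds the higher moments of a plan:
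$$\tfrac1{16}\|\langle x,\Pi_{2q+1}\Pi_5W\rangle\|_q\;\le\;\sqrt{x^T\operatorname{Cov}(\Pi_5W)\,x}\;\le\;16\,\mathbb E|\langle x,W\rangle|. \tag{1}$$

### 4.3 Split Purchases

The net in Lemma 3 is costly when $m$ is large. In splittable markets we avoid it by using Fisher information. Call a square-integrable vector $\rho$ a *score* of $W$ if $\mathbb E[\rho f(W)]=\mathbb E\nabla f(W)$ for every bounded smooth $f$ with bounded gradient.

**Lemma 5.** *Let $W$ be a noise in $\mathbb R^m$ with a score $\rho$, and suppose that $J=\mathbb E\rho\rho^T$ is invertible. Then every gauge satisfies*
$$\mathbb EN(G_{J^{-1}})\le64\sqrt{\ln 2m}\;\mathbb EN(W).$$

**Lemma 6.** *Let $(W,p)$ be a plan in a splittable market. There is a covariance matrix $T$ with the following properties.*

1. *For every linear $L:\mathbb R^d\to\mathbb R^m$ and every gauge $N$, we have $\mathbb EN(LG_T)\le128\sqrt{\ln2m}\;\mathbb EN(LW)$.*
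2. *For every integer $q\ge2$, there is a sequence of plans of price $2p$ whose noises lie in the range of $T$, are bounded in $L^q$, and converge in law to a centered Gaussian with covariance at most $2T$.*

## 5 Revenue Optimization

### 5.1 Separation Results

We first show that the shape of the noise can affect the revenue.

**Theorem 7.** *For all $r$ and $m$, there are buyers with error functions of type $(r,m)$ and an arbitrage-free market whose revenue is positive and at least $c(\ln2r+\ln\ln3m)$ times that of every Gaussian market. This holds with or without splitting.*

### 5.2 From Proxies to Prices

Fix a market. Let $(W_i,p_i)$, for $i\in\mathcal I$, be the plans chosen by the buyers who pay a positive price. Suppose we are given covariance matrices $(S_i)_{i\in\mathcal I}$. For a nonempty finite multiset $B$ of indices, let $p_B=\sum_{i\in B}p_i$. Let $G_B$ be the best combination, from Lemma 1, of independent noises $G_{S_i}$, $i\in B$.

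**Definition 4.** *For $\lambda\ge1$, the matrices $S_i$ are* $\lambda$-proxies *if the following two conditions hold.*

1. *$\mathbb E\epsilon_i(G_{S_i})\le\mathbb E\epsilon_i(W_i)$ for every $i\in\mathcal I$.*
2. *For every $B$ and every buyer $j$, the market has a plan of price at most $\lambda p_B$ whose expected error under $\epsilon_j$ is at most $\mathbb E\epsilon_j(G_B)$.*

**Proposition 1.** *If a market with revenue $R$ has $\lambda$-proxies, then some arbitrage-free Gaussian market has revenue at least $R/(2\ln2\lambda)$, however ties are broken.*

*Proof.* For $\alpha\in[1/2,\lambda]$, offer all versions $(G_B,\alpha p_B)$. A rule applied to the versions $B_1,\dots,B_k$ is also a rule applied to their underlying Gaussians. By Lemma 1, it is no better than the version indexed by their multiset union, which has the same price. So this market is arbitrage-free.

Let $u_i(\alpha)$ be the utility of buyer $i\in\mathcal I$ in this market, and $u_i^*$ her original utility. Condition 2 gives $u_i(\lambda)\le u_i^*$. Condition 1 gives $u_i(1/2)\ge u_i^*+p_i/2$.

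Only the finitely many $B$ with $p_B\le2v_i(0)$ can be chosen, so $u_i$ is a maximum of finitely many affine functions. Outside a finite set of values of $\alpha$, her payment is therefore $-\alpha u_i'(\alpha)$. Following [8, 9], draw $\alpha$ with density $1/(\alpha\ln2\lambda)$. Her expected payment is
$$\frac{u_i(1/2)-u_i(\lambda)}{\ln2\lambda}\ge\frac{p_i}{2\ln2\lambda}.$$
Sum over the buyers, and fix a non-exceptional $\alpha$ whose revenue is at least the mean. □

### 5.3 Approximation Guarantees

We can now prove our main result.

**Theorem 8.** *Suppose that all error functions have type $(r,m)$. For every market with revenue $R$, there is an arbitrage-free Gaussian market with revenue at least $R/(C\ln2rm)$.*

*Proof.* Let $q=\max(r,m,2)$ and $K=2560$, and set
$$S_i=\frac{\operatorname{Cov}(\Pi_5W_i)}{K^2q}.$$
By the right inequality in (1),
$$\|\langle x,G_{S_i}\rangle\|_q\le\sqrt{q\,x^TS_ix}\le\tfrac1{160}\,\mathbb E|\langle x,W_i\rangle| .$$
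Lemma 3 now gives condition 1 of Definition 4.

For condition 2, let $B=\{i_1,\dots,i_k\}$ and write $G_B=\sum_lA_lG_{S_{i_l}}$. For each $l$, let $Y_l$ be the average of $n$ independent copies of $\Pi_{2q+1}\Pi_5W_{i_l}$. Then $Y=\sum_lA_lY_l$ is the noise of a plan of price $5(2q+1)n\,p_B$.

Symmetrization and Khintchine's inequality give $\|\sum\xi_j\|_q\le2\sqrt q\,(\sum\|\xi_j\|_q^2)^{1/2}$ for independent zero-mean variables. With the left inequality in (1), this yields
$$\|\langle x,Y\rangle\|_q\le\frac{32Kq}{\sqrt n}\Big(\sum_lx^TA_lS_{i_l}A_l^Tx\Big)^{1/2}=\frac{32Kq}{\sqrt n}\sqrt{\frac\pi2}\;\mathbb E|\langle x,G_B\rangle| .$$
For $n=\lceil Cq^2\rceil$ the factor is at most $1/160$. By Lemma 3, $Y$ is then at least as good as $G_B$ for every buyer. So the $S_i$ are $O(q^3)$-proxies, and Proposition 1 applies. □

**Corollary 8.1.** *Suppose that all buyers share one nonzero, positively homogeneous error function $\epsilon$ (of any degree) of type $(r,m)$. Then the Gaussian market in Theorem 8 can be taken to be isotropic.*

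*Proof.* Let $S_i$ be the $\lambda$-proxies above. Choose $\delta_i\ge0$ with $\mathbb E\epsilon(G_{\delta_iI})=\mathbb E\epsilon(G_{S_i})$. We show that the matrices $\delta_iI$ are $2\lambda$-proxies. Condition 1 is immediate.

For condition 2, choose $l\in B$ that minimizes $p_l\delta_l$. If $\delta_l=0$, then one copy of $G_{S_l}$ already has zero error. Otherwise, the best isotropic combination has variance $\delta$, where $1/\delta=\sum_{i\in B}1/\delta_i$. By homogeneity, the average of $n=\lceil\delta_l/\delta\rceil$ copies of $G_{S_l}$ is at least as good. Moreover, $np_l\le2p_l\delta_l/\delta\le2p_B$. Now apply condition 2 for the original proxies to these copies. □

In the valuation model of [1], each buyer has an error target, and valuations increase with accuracy. The $O(n^2)$ algorithm of [1, Proposition 3 and Theorem 13] obtains half of the best isotropic Gaussian revenue. For a homogeneous error function, Corollary 8.1 shows that the same algorithm is an $O(\log2rm)$-approximation to the best revenue over all noises and all prices.

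**Theorem 9.** *Suppose that all error functions have type $(r,m)$. For every splittable market with revenue $R$, there is an arbitrage-free Gaussian market with revenue at least $R/(C(\ln2r+\ln\ln3m))$.*

*Proof.* Let $T_i$ be the matrix that Lemma 6 gives for $(W_i,p_i)$. Set $S_i=T_i/K$, where $K=\lceil Cr\ln2m\rceil$.

A gauge of a standard Gaussian vector has Lipschitz constant at most $\sqrt{2\pi}$ times its mean. By Gaussian concentration, its $L^r$ norm is at most $C\sqrt r$ times its mean. Part 1 of Lemma 6 therefore gives $\|N(LG_{S_i})\|_r\le\frac18\mathbb EN(LW_i)$, provided the constant in $K$ is large enough. Lemma 2 gives condition 1.

For condition 2, write $G_B=\sum_lA_lG_{S_{i_l}}$. For each $l$, average $8K$ independent copies of the plans in part 2 of Lemma 6, with $q=r+1$. Then combine these averages with the matrices $A_l$. The resulting plans cost $16Kp_B$. Their noises $Y_n$ are bounded in $L^{r+1}$, and converge in law to a centered Gaussian with covariance at most $\operatorname{Cov}(G_B)/4$.

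Since $\epsilon_j(z)=O(1+|z|^r)$, uniform integrability and convexity give
$$\lim_n\mathbb E\epsilon_j(Y_n)\le\mathbb E\epsilon_j(G_B/2)\le\tfrac12\,\mathbb E\epsilon_j(G_B).$$
If $\mathbb E\epsilon_j(G_B)>0$, a large $n$ gives the required plan. Otherwise $\epsilon_j$ vanishes on the support of $G_B$, which contains every $Y_n$. So the $S_i$ are $16K$-proxies, and Proposition 1 applies. □

## 6 Conclusion and Future Work

For standard regression losses, no independent additive noise beats Gaussian noise by more than a constant factor in revenue. For scalar predictions in general, the worst-case advantage is logarithmic in the growth order of the loss. With splitting, the number of outputs contributes only a doubly logarithmic term.

One case remains unresolved. Without splitting, we leave a gap between $\log\log m$ and $\log m$ in the dependence on the number of outputs. Our constants are large and have not been optimized. The results also do not cover the 0/1 loss, losses that violate the growth condition, adaptive purchases, or noise that depends on the data or is correlated across sales.

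## A Missing Proofs

### Proof of Lemma 5

After a linear change of variables, assume that $J=I$, and write $G=G_I$.

***Localization.*** Observe $Y_t=tW+B_t$, where $B$ is a Brownian motion independent of $(W,\rho)$. Let $\mathbb E_t$ denote expectation given the observations up to time $t$. For $t\in[1/2,1]$, define
$$a_t=\mathbb E_tW,\qquad A_t=\mathbb E_t(W-a_t)(W-a_t)^T,\qquad R_t=\mathbb E_t\rho\rho^T.$$
The conditional law is the original law reweighted by $\omega(W)=\exp(\langle Y_t,W\rangle-t|W|^2/2)$. The standard filtering equation gives $da_t=A_t\,d\tilde B_t$ for a Brownian motion $\tilde B$ (see [15, Section 2]). The increments of $a_t$ on $[1/2,1]$ are square-integrable, because the estimator $Y_t/t$ has mean squared error $m/t$.

Hold $Y_t$ fixed, and apply the score identity to the coordinates of $(w-a_t)\omega(w)$. This gives
$$\mathbb E_t[(W-a_t)\rho^T]=I-tA_t .$$
Expanding $\mathbb E_t(\langle z-ty,W-a_t\rangle-\langle y,\rho\rangle)^2\ge0$, we obtain for all $y,z$
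$$z^TA_tz\ge2\langle z,y\rangle-y^T(R_t+2tI)y+t^2y^TA_ty\ge2\langle z,y\rangle-y^T(R_t+2I)y.$$
Maximizing over $y$ shows that $A_t\succeq Q_t:=(R_t+2I)^{-1}$. Clearly $0\preceq Q_t\preceq I/2$. Taking $y=z/3$ in the same maximum and using $\mathbb ER_t=I$ gives $\mathbb EQ_t\succeq I/3$.

***Independent Copies.*** We use the matrix Chernoff bound [17, Theorem 1.1]. For independent $m\times m$ matrices with $0\preceq X_i\preceq bI$ and $\sum\mathbb EX_i\succeq\mu I$, it gives
$$\Pr\Big[\lambda_{\min}\Big(\sum X_i\Big)\le\mu/2\Big]\le me^{-\mu/(8b)}.$$

Run $n=\lceil12\ln2m\rceil$ independent copies of the localization. For each $t$, with probability at least $1/2$ we have $\sum_iA_t^i\succeq(n/6)I$. On this event, every unit vector $z$ satisfies
$$\sum_i|A_t^iz|^2\ge\frac1n\Big(\sum_iz^TA_t^iz\Big)^2\ge\frac n{36}.$$
Thus the martingale $M_t=\sum_ia_t^i$ has covariation rate $\Gamma_t=\sum_i(A_t^i)^2$, and $\Gamma_t\succeq\kappa^2I$ with probability at least $1/2$, where $\kappa=\sqrt n/6$.

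***Comparison.*** Let $s_t=\kappa\sqrt{1-t}$ and $\psi_t(x)=\mathbb EN(x+s_tG)$. This function is convex and Lipschitz, and it is smooth for $t<1$. Gaussian integration by parts and the inequality $\langle\nabla N(y),g\rangle\le N(g)$ give
$$\operatorname{tr}\nabla^2\psi_t\le\mathbb EN(G)/s_t .$$
By Itô's formula,
$$\frac d{dt}\mathbb E\psi_t(M_t)=\frac12\,\mathbb E\operatorname{tr}\big[(\Gamma_t-\kappa^2I)\nabla^2\psi_t(M_t)\big]\ge-\frac{\kappa\,\mathbb EN(G)}{4\sqrt{1-t}}.$$
Jensen's inequality gives $\mathbb E\psi_{1/2}(M_{1/2})\ge\kappa\,\mathbb EN(G)/\sqrt2$. Integrating over $[1/2,1]$, we get
$$\frac{\kappa}{2\sqrt2}\,\mathbb EN(G)\le\mathbb EN(M_1)\le n\,\mathbb EN(W).$$
Finally, $12\sqrt{2n}\le64\sqrt{\ln2m}$. □

### Proof of Lemma 6

Let $V$ be the span of the support of $W$. If $V=\{0\}$, take $T=0$. Otherwise we work inside $V$, and let $G$ be a standard Gaussian on $V$ independent of $W$.

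***Smoothing.*** The convex set $\{\mathbb E[Wf(W)]:0\le f\le1\}$ has support function $\mathbb E\langle x,W\rangle_+$, which is positive on $V\setminus\{0\}$. So the set contains a ball around 0. Every gauge $N$ is at most $\mathbb EN(W)$ on this set. Hence there is an $s>0$ such that $\tilde W=W+sG$ satisfies $\mathbb EN(\tilde W)\le2\,\mathbb EN(W)$ for all gauges simultaneously.

The noise $\tilde W$ has the score $\rho=\mathbb E[G\mid\tilde W]/s$. The score identity shows that $J=\mathbb E\rho\rho^T$ is invertible on $V$. Let $T=J^{-1}$ on $V$, and $T=0$ on $V^\perp$.

***Part 1.*** On the space $LV$, the noise $L\tilde W$ has the score $(LTL^T)^{-1}LT\rho$. The second moment matrix of this score is $(LTL^T)^{-1}$. The claim follows from Lemma 5 and the choice of $s$.

***Part 2.*** Approximate $\rho$ in $L^2$ by $F(\tilde W)$, where $F:V\to V$ is smooth and compactly supported. Let $H=\mathbb E\,DF(\tilde W)=\mathbb E[F(\tilde W)\rho^T]$. As the approximation improves, both $H$ and $\operatorname{Cov}F(\tilde W)$ tend to $J$. We can therefore fix $F$ so that $H$ is invertible and
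$$H^{-1}\operatorname{Cov}(F(\tilde W))H^{-T}\preceq2T.$$

Let $n$ be a multiple of $4q+1$. Buy the plan twice, split each purchase into $n$, and divide the outputs by $\sqrt n$. This gives two batches of $n$ independent copies of $\theta+W$, where $\theta=h^*/\sqrt n$.

In the first batch, apply $\Pi_{4q+1}$ to disjoint groups and average the results. By Lemma 4, this gives $\tilde\theta=\theta+\zeta$, with $\zeta\in V$ and $\|\zeta\|_{2q}=O(n^{-1/2})$. In the second batch, add private Gaussian noise to obtain $X_l=\theta+\tilde W_l$. Set
$$\hat\theta=\tilde\theta+H^{-1}\Big(\frac1n\sum_lF(X_l-\tilde\theta)-\mathbb EF(\tilde W)\Big).$$
Since $X_l-\tilde\theta=\tilde W_l-\zeta$, Taylor's formula gives
$$\hat\theta-\theta=\frac{H^{-1}}n\sum_l\big(F(\tilde W_l)-\mathbb EF(\tilde W)\big)+H^{-1}\Big(H-\frac1n\sum_lDF(\tilde W_l)\Big)\zeta+O(|\zeta|^2).$$
The last two terms have $L^q$ norm $O(1/n)$. Subtract from $\hat\theta$ its bias, which is a known vector of size $O(1/n)$, and multiply by $\sqrt n$. This defines a plan of price $2p$ with noise in $V$. The first term is an average of bounded independent zero-mean vectors. After scaling by $\sqrt n$, it is bounded in $L^q$, and the central limit theorem gives the required limit. □

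### Proof of Theorem 7

It suffices to prove a ratio of $c\ln r$ for large $r$, and a ratio of $c\ln\ln m$ for large $m$. Write $|z|_q=(\frac1d\sum_i|z_i|^q)^{1/q}$, and keep $|z|$ for the usual Euclidean norm.

***Buyers.*** Both instances have levels $j=1,\dots,\ell$. Let $q_j=2^{\ell+1-j}$ and $\tau=2^{-\ell-1}$. Level $j$ has total weight $2^{-j}$. Its buyers have value $2^{j+1}$ if their target is met, and value 0 otherwise.

- In the first instance, $d=1$ and $\ell=\lfloor\log_2r\rfloor$. Level $j$ has the error function $|z|^{q_j}$ and the target $\|W\|_{q_j}\le2^{-j/2}=\sqrt{q_j\tau}$.
- In the second instance, $d=m$ and $\ell=\lfloor\log_2(c_0\sqrt{\ln d})\rfloor$, for a small constant $c_0$. Let $U$ be a Haar-distributed orthogonal matrix. Let $\bar U$ be its nearest point in a finite $1/(2\sqrt d)$-net of the orthogonal group, in operator norm. A random buyer of level $j$ has the error function $|\bar Uz|_{q_j}$ and the target $\mathbb E|\bar UW|_{q_j}\le2^{-j/2}$.

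For $q\ge2$, the choice of net gives $\frac12|Uz|_q\le|\bar Uz|_q\le\frac32|Uz|_q$.

***A Market with Bounded Noise.*** Let $\xi$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Its Fisher information matrix is $\pi^2I$. Offer the noise $2^{-j/2}\bar U^T\xi$ at price $2^j$, for every $j$ and $\bar U$ (with $\bar U=1$ in the first instance). Every buyer can meet her target with positive utility, so she buys. Prices are integers, so optimal plans exist.

Consider any plan of price $p$ with noise $W$, with or without splitting. Let $\rho$ be the sum of the scores of its independent draws, so that $\mathbb E\rho\rho^T=\pi^2pI$. Shifting every draw by $t$ shifts the output by $t$. Differentiating their joint density at $t=0$ therefore shows that $\rho$ is a score of $W$.

Lemma 5 in dimension one now gives $\mathbb E|\langle u,W\rangle|\ge c/\sqrt p$ for every unit vector $u$. So a buyer of level $j$ pays at least $c2^j$, and the revenue is at least $c\ell$. Listing all plans as versions makes the market arbitrage-free.

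It remains to show that every Gaussian market has revenue at most $C$. By Lemma 1, we need only consider plans with Gaussian noise. Rescale the noises and targets so that $\tau=1$.

***Gaussian Markets, First Instance.*** A Gaussian of variance $\sigma^2$ has $L^q$ norm between $c\sigma\sqrt q$ and $\sigma\sqrt q$. Hence a bounded number of copies of a plan that satisfies one level satisfies all levels. Let $P$ be the infimum price of a plan that satisfies some level. Level $j$ pays at most $CP$, and pays nothing unless $2^{j+1}\ge P$. The revenue is at most $\sum_{j:\,2^{j+1}\ge P}2^{-j}CP\le4C$.

***Gaussian Markets, Second Instance.*** We use the following claim, which is proved below.

**Claim.** *Let $d$ be large, let $2\le q\le c_0\sqrt{\ln d}$, and let $\Sigma_0$ be a covariance matrix with $\operatorname{tr}\Sigma_0\le3qd$. With probability at least $1-1/d$ over $U$, every covariance $\Sigma\preceq\Sigma_0$ with $\mathbb E|UG_\Sigma|_q\le2\sqrt q$ has $\operatorname{tr}\Sigma\le Cd$.*

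Let $P$ be the infimum price of a plan whose covariance $\Sigma$ has trace at most $d$. For such a plan, the moments of a coordinate on the sphere give
$$\mathbb E_U\big(\mathbb E_G|UG_\Sigma|_q\big)^2\le Cq\operatorname{tr}(\Sigma)/d\le Cq .$$
So a random buyer of any level meets her target by averaging a number of copies with bounded expectation. The average payment in each level is therefore at most $CP$.

Suppose that more than a $1/d$ fraction of level $j$ pays a positive price, and write $q=q_j$. Let $\Sigma_0$ be the covariance bought by one of these buyers. Every centered Gaussian satisfies $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$, and hence $\mathbb E|G|^2\le3(\mathbb E|G|)^2$. Her target thus gives $\operatorname{tr}\Sigma_0\le3qd$.

Some paying buyer of level $j$ has a matrix $U$ for which the conclusion of the Claim holds. Combine the two buyers' plans using Lemma 1. The result costs at most $2^{j+2}$, and its covariance is at most each of theirs. By the Claim, its trace is at most $Cd$. Averaging a bounded number of copies gives $P\le C2^j$.

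Consequently, each level with $2^j<P/C$ contributes at most $2/d$ to the revenue. The remaining levels together contribute at most $\sum_{j:\,2^j\ge P/C}2^{-j}CP$, which is bounded by a constant. Since $\ell\le d$, the total revenue is bounded by a constant.

***Proof of the Claim.*** Let $\Lambda=d^{1/q}$, so that $e^{q/c_0^2}\le\Lambda\le\sqrt d$. Let $E$ be the span of the eigenvectors of $\Sigma_0$ with eigenvalue above $\Lambda$. Then $\dim E\le3qd/\Lambda$.

We first choose the good event. The function
$$\psi(z)=\frac1d\sum_i\min\{(|z_i|-\sqrt q)_+,\,1\}$$
is $d^{-1/2}$-Lipschitz. Its mean on the sphere of radius $\sqrt d$ is at least $4\beta$, where $\beta=e^{-C_1q}$ for an absolute constant $C_1$. By concentration on the sphere, each $z$ on this sphere satisfies $\Pr[\psi(Uz)<3\beta]\le2e^{-c\beta^2d}$.

The intersection of the sphere with $E$ has a $\beta\sqrt d$-net with at most $(3/\beta)^{\dim E}$ points. If $c_0$ is small, a union bound shows that $\psi(Uz)\ge3\beta$ on the whole net with probability at least $1-1/d$. Fix such a $U$.

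Every $z$ on the sphere within distance $\beta\sqrt d/2$ of $E$ then has $\psi(Uz)\ge\beta$. So at least a $\beta$ fraction of the coordinates of $Uz$ exceed $\sqrt q$ in absolute value. By homogeneity,
$$\operatorname{dist}(z,E)\le\beta|z|/2\quad\Longrightarrow\quad|Uz|_q\ge e^{-C_1}\sqrt{q/d}\;|z|. \tag{2}$$

Now take any $\Sigma$ as in the Claim. Split it spectrally as $\Sigma_{\rm lo}+\Sigma_{\rm hi}$, where $\Sigma_{\rm hi}$ contains the eigenvalues above $\Lambda^2$. By Jensen's inequality, both $\mathbb E|UG_{\Sigma_{\rm lo}}|_q$ and $\mathbb E|UG_{\Sigma_{\rm hi}}|_q$ are at most $2\sqrt q$.

For the low part, the map $z\mapsto|U\Sigma_{\rm lo}^{1/2}z|_q$ is 1-Lipschitz. Gaussian concentration gives $(\mathbb E|UG_{\Sigma_{\rm lo}}|_q^q)^{1/q}\le C\sqrt q$. Computing this moment coordinate by coordinate shows that it is at least $c\sqrt{q\operatorname{tr}(\Sigma_{\rm lo})/d}$. Hence $\operatorname{tr}\Sigma_{\rm lo}\le Cd$.

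For the high part, write $Z=G_{\Sigma_{\rm hi}}$ and $t=\operatorname{tr}\Sigma_{\rm hi}$, and assume that $t\ge d$. The projection of $Z$ onto $E^\perp$ has covariance at most $\Lambda I$ and rank at most $3qd/\Lambda^2$. Thus $\mathbb E\operatorname{dist}(Z,E)^2\le3qd/\Lambda$. For small $c_0$, Markov's inequality gives $\operatorname{dist}(Z,E)^2\le\beta^2d/8$ with probability at least $23/24$. The Paley–Zygmund inequality gives $|Z|^2\ge t/2$ with probability at least $1/12$.

Both events hold with probability at least $1/24$, and then (2) applies to $Z$. Therefore
$$2\sqrt q\ge\mathbb E|UZ|_q\ge c\sqrt{qt/d}.$$
This gives $t\le Cd$, which proves the Claim and the theorem. □
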